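\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumitem,algorithm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title[Shortest $T$-contractive cycles]{Shortest $T$-Contractive Cycles for Networked Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

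\begin{document}

\begin{abstract}
Suppose that $N$ linear plants share a channel that serves $M$ of them at a time. Kundu and Quevedo obtain stabilizing schedules from $T$-contractive cycles on a graph with $\binom NM$ vertices. We ask how long such a cycle must be, that is, how many different channel configurations it must use. Each plant demands a certain share of time; let $\eps$ be the fraction of the capacity left over, and $H$ the binary entropy. For $M\le N/3$, $0<\eps\le1/2$ and demands below $1/2$, we show that the worst-case length is within absolute constant factors of $\min\{N,\,N/M+\ln(1/\eps)/H(M/N)\}$. For $M\le N/2$ and most systems with comparable demands, the length is asymptotic to $\lceil s\rceil N/M$ as $\eps\to0$, where $s=(M/N)\ln(1/\eps)/H(M/N)$, provided that $\lceil s\rceil=o(M)$ and $s$ does not accumulate at a positive integer. For scalar plants our lower bounds apply to every stabilizing scheduling policy.
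\end{abstract}

\maketitle

%================================================================
\section{Introduction}
\label{s:intro}

In a Networked Control System (NCS) with a medium access constraint, $N$ feedback loops compete for a channel that can carry only $M<N$ of them at once. A periodic scheduling policy for such a system is a table. Each row names a set of $M$ plants, which we call an \emph{access set}, and the time for which this set holds the channel. The table has to be stored and distributed, and the network is reconfigured once per row in every period. Short tables are therefore desirable.

Periodic policies that stabilize all plants were obtained from common Lyapunov functions in \cite{Hristu} and from average dwell time arguments in \cite{Lin}. Kundu and Quevedo \cite{KQ} regard the access sets as the vertices of a weighted directed graph, and show that every \emph{$T$-contractive cycle} on this graph yields a stabilizing policy. Their method has been carried over to continuous time \cite{Kundu} and to lossy channels \cite{Dasgupta}. The number of rows of the table is the length of the cycle. Under suitable rate conditions, \cite[Propositions 1 and 2]{KQ} give cycles of length $N$ when $M=1$ and of length $2$ when $M\ge N/2$. In the large experiments of \cite{KQ} the cycle is drawn at random, and its length reaches $822$ for $N=1000$ and $M=10$. These works do not determine how long a $T$-contractive cycle \emph{has} to be. That is the subject of the present paper.

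Each plant needs the channel for a share of time that we call its \emph{demand}. Let $\eps$ be the fraction of the capacity that the demands leave unused. We have to dominate the vector of demands by a convex combination of few indicator vectors of $M$-sets. It is classical in machine scheduling and in survey sampling that $N$ sets suffice \cite{McNaughton,Wynn}. General approximate Carath\'eodory theorems give bounds that are polynomial in $1/\eps$ \cite{Barman,RR}. For points well inside a polytope, Mirrokni, Paes Leme, Vladu and Wong \cite{Mirrokni} obtain a logarithmic dependence on the accuracy; for demands bounded away from $0$ and $1$ their bound is of order $\ln N\cdot\ln(1/\eps)$. Trade-offs between configurations and wasted capacity also arise for crossbar switches \cite{TD,Valls} and for multi-slot printing machines \cite{Ekici}. To our knowledge, neither the order of the optimal length as a function of $N$, $M$ and $\eps$, nor its leading constant, has been found before.

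Let $H$ be the binary entropy function. We establish the following.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item Let $M\le N/2$, and let the demands be comparable to $M/N$ and bounded away from $1$. As $\eps\to0$, the shortest $T$-contractive cycle has length
\[
(1+o(1))\,\frac NM\,\lceil s\rceil,\qquad s=\frac MN\cdot\frac{\ln(1/\eps)}{H(M/N)},
\]
provided that $\lceil s\rceil=o(M)$ and $s$ does not accumulate at a positive integer. The upper bound holds for all such demands, and the lower bound for all but a vanishing fraction of them. For fixed $M/N$ the length is thus asymptotic to $\ln(1/\eps)/H(M/N)$, however many plants there are. For small $M/N$ it rises in steps of height $N/M$.
\item For all $M\le N/3$ and $0<\eps\le1/2$, we determine the worst-case length over demands below $1/2$ up to absolute constant factors. The upper bound is given by an explicit construction.
\item Short cycles have to be fitted to the plants. For comparable demands and $\eps\to0$, a cycle chosen without knowledge of the demands fails for almost all of them if $N$ is large, unless its length is at least $(1-o(1))N$.
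\end{itemize}

We state the problem and reduce it to a covering problem in \S\ref{s:prelim}. The main results and the lower bound are in \S\ref{s:main}, and two constructions of short cycles are in \S\ref{s:design}. We evaluate the bounds on examples in \S\ref{s:examples} and list open cases in \S\ref{s:concl}. All proofs are collected in \S\ref{s:proofs}.

\emph{Notation.} We write $\one$ for the all-ones vector and $\one_S$ for the indicator vector of a set $S$. Inequalities between vectors, strict or not, hold in every coordinate. The norm $\norm{\cdot}$ is Euclidean, $\conv$ is the convex hull, and $H(p)=-p\ln p-(1-p)\ln(1-p)$.

%================================================================
\section{Preliminaries}
\label{s:prelim}

We use the model of \cite{KQ}. The plants are
\begin{equation}\label{e:plants}
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad i=1,\dots,N.
\end{equation}
At each time a scheduling policy selects an access set, that is, a subset of $\{1,\dots,N\}$ with $M$ elements, where $0<M<N$. The selected plants receive $u_i(t)=K_ix_i(t)$, and the others receive $u_i(t)=0$.

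\begin{assump}
The channel is ideal. For every $i$, the matrix $A_{i_s}=A_i+B_iK_i$ is Schur stable and the matrix $A_{i_u}=A_i$ is not.
\end{assump}

\subsection{$T$-contractive cycles}
For every plant, fix positive definite quadratic forms $V_{i_s},V_{i_u}$ and scalars $0<\lambda_{i_s}<1\le\lambda_{i_u}$ and $\mu_{i_si_u},\mu_{i_ui_s}\ge1$ such that, for all $\xi$,
\begin{align*}
V_{i_s}(A_{i_s}\xi)&\le\lambda_{i_s}V_{i_s}(\xi), & V_{i_u}(\xi)&\le\mu_{i_si_u}V_{i_s}(\xi),\\
V_{i_u}(A_{i_u}\xi)&\le\lambda_{i_u}V_{i_u}(\xi), & V_{i_s}(\xi)&\le\mu_{i_ui_s}V_{i_u}(\xi).
\end{align*}
Such data always exist \cite[Facts 1 and 2]{KQ}. Let $\G$ be the complete directed graph on the access sets. A cycle of length $n\ge2$ on $\G$ is a cyclic sequence $W=(S_1,\dots,S_n)$ of distinct access sets.

\begin{defn}[{\cite[Definition 2]{KQ}}]
The cycle $W$ is \emph{$T$-contractive} if there are positive integers $T_1,\dots,T_n$, called $T$-factors, such that for every $i$
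\begin{equation}\label{e:Xi}
\Xi_i(W):=\ln\lambda_{i_s}\sum_{j:\,i\in S_j}T_j+\ln\lambda_{i_u}\sum_{j:\,i\notin S_j}T_j+e_i(W)\ln(\mu_{i_si_u}\mu_{i_ui_s})<0.
\end{equation}
Here $e_i(W)$ is the number of times that plant $i$ enters the channel, equivalently leaves it, in one turn of $W$.
\end{defn}

\begin{fact}[{\cite[Theorem 1]{KQ}}]
If \eqref{e:Xi} holds for all $i$, then the periodic policy that selects $S_1,\dots,S_n$ for $T_1,\dots,T_n$ steps in turn makes every plant in \eqref{e:plants} globally asymptotically stable.
\end{fact}

\begin{prob}\label{prob:main}
Determine the least length of a $T$-contractive cycle on $\G$.
\end{prob}

\subsection{Demands and plans}
The \emph{demand} of plant $i$ and the \emph{slack} of the demand vector $\theta$ are
\[
\theta_i=\frac{\ln\lambda_{i_u}}{\ln\lambda_{i_u}-\ln\lambda_{i_s}}\in[0,1),
\qquad
\eps=1-\frac1M\sum_{i=1}^N\theta_i .
\]
Throughout the paper we put
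\[
p=M/N,\qquad b=N/M,\qquad \ell=\ln(1/\eps)\quad(\text{when }\eps>0).
\]

\begin{defn}
A \emph{plan} of \emph{length} $n$ consists of access sets $S_1,\dots,S_n$, not necessarily distinct, and real weights $w_1,\dots,w_n\ge0$. Its \emph{duration} is $\sum_jw_j$ and its \emph{service} is the vector $\sum_jw_j\one_{S_j}$. We write $n(\theta)$ for the least length of a plan with duration $1$ and service $>\theta$. We write $n_0(\theta)$ for the least length when service $\ge\theta$ is allowed, so that $n_0(\theta)\le n(\theta)$.
\end{defn}

\begin{proposition}\label{p:basic}
A $T$-contractive cycle exists if and only if $\eps>0$. In that case the shortest one has length $n(\theta)$, and $\lceil b\rceil\le n(\theta)\le N$. If $\max_i\theta_i<\eps$, then $n(\theta)=\lceil b\rceil$.
\end{proposition}

The criterion $\eps>0$ is a load condition of the kind used in \cite{Hristu,Lin}, and we do not claim it as new. The rate conditions of \cite[Propositions 1 and 2]{KQ} read $\theta_i<1/N$ and $\theta_i<1/2$, respectively.

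\begin{example}
Let $N=4$, $M=2$ and $\theta=(1-\eps)(0.2,0.4,0.6,0.8)$. A $T$-contractive cycle of length $2$ splits the plants into two pairs. The best split is $\{1,2\},\{3,4\}$, and it works exactly when $1.2(1-\eps)<1$, that is, when $\eps>1/6$. For $0<\eps\le1/6$ we have $n(\theta)=3$: give the sets $\{1,2\},\{2,4\},\{3,4\}$ the weights $0.2,0.2,0.6$.
\end{example}

\begin{rem}\label{r:scalar}
For scalar plants, $n_0(\theta)$ limits all policies, including non-periodic and state-dependent ones. Let $\lambda_{i_u}=A_{i_u}^2$ and $\lambda_{i_s}=A_{i_s}^2>0$, and let all initial states be nonzero. If plant $i$ is selected in a fraction $f_i(t)$ of the first $t$ steps, then
\[
x_i(t)^2=x_i(0)^2\,(\lambda_{i_u}/\lambda_{i_s})^{\,t(\theta_i-f_i(t))}.
\]
Bounded states force $\liminf_t f_i(t)\ge\theta_i$ for all $i$. A limit point of the empirical frequencies of the access sets is then a plan with duration $1$ and service $\ge\theta$. Hence at least $n_0(\theta)$ different access sets are used. Every $\theta\in[0,1)^N$ arises in this way, from $A_{i_u}=e^{\theta_i}$ and $A_{i_s}=e^{\theta_i-1}$.
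\end{rem}

The demand vectors with a given slack lie in a hyperplane. The \emph{volume} of a set of such vectors is the $(N-1)$-dimensional Lebesgue measure of its image after one coordinate is deleted. It does not depend on which coordinate is deleted.

%================================================================
\section{Length of the shortest $T$-contractive cycle}
\label{s:main}

For $\rho\ge4$, let $\Theta_\rho=\Theta_\rho(N,M,\eps)$ be the set of demand vectors with slack $\eps$ such that
\[
p/\rho\le\theta_i\le\min\{\rho p,\ 1-1/\rho\},\qquad i=1,\dots,N.
\]
This is what we mean by comparable demands. Our first theorem solves Problem \ref{prob:main} asymptotically for most of them.

\begin{theorem}\label{t:law}
Fix $\rho\ge4$ and $\eta\in(0,1)$, and put $s=p\ell/H(p)$. Consider a sequence of triples $(N,M,\eps)$ with $M\le N/2$ and $\eps>0$, such that $\eps\to0$, $\lceil s\rceil/M\to0$, and no positive integer is a limit point of $s$.
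\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Eventually, every $\theta\in\Theta_\rho$ satisfies $n(\theta)\le(1+\eta)\lceil s\rceil N/M$.
\item The relative volume in $\Theta_\rho$ of the vectors with $n_0(\theta)\le(1-\eta)\lceil s\rceil N/M$ tends to $0$.
\end{enumerate}
\end{theorem}

\begin{rem}
The formula can be read as follows. In a cycle of length $n$, an average plant belongs to $pn$ access sets. This leaves about $\binom n{pn}\approx e^{nH(p)}$ membership patterns, and these must produce about $1/\eps$ different amounts of service. When $p\to0$ we have $s\sim\ln(1/\eps)/\ln(N/M)$, and it matters that a plant belongs to a whole number of sets. Each further power of $M/N$ in the slack then costs another $N/M$ access sets.
\end{rem}

The next theorem is not asymptotic and does not need comparable demands. It assumes the rate condition $\theta_i<1/2$, under which \cite[Proposition 2]{KQ} gives length $2$ for $M\ge N/2$.

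\begin{theorem}\label{t:order}
Let $M\le N/3$ and $0<\eps\le1/2$. Let $n^*$ be the maximum of $n(\theta)$ over all $\theta\in[0,1/2)^N$ with slack $\eps$. Then
\[
\frac1{13}\,\Phi\le n^*\le30\,\Phi,
\qquad\text{where}\quad
\Phi=\min\Bigl\{N,\ \frac NM+\frac{\ln(1/\eps)}{H(M/N)}\Bigr\}.
\]
\end{theorem}

The lower bounds rest on a volume comparison, as in the converse theorems of rate-distortion theory. Its basic form is the following.

\begin{theorem}\label{t:converse}
Let $0<\eps\le1$ and $\kappa>0$. Let $\Theta$ be a measurable set of demand vectors with slack $\eps$ whose volume is at least $(\kappa p)^{N-1}$. Put $\Lambda=(N-1)\ln\bigl(\kappa/(18\eps)\bigr)$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Outside a subset of $\Theta$ of relative volume at most $2^{1-N}$,
\begin{equation}\label{e:converse}
n_0(\theta)>\frac{\Lambda}{NH(p)+\ln(9/\eps)}.
\end{equation}
\item Any one cycle of length at most $\Lambda/\ln(9/\eps)$ is $T$-contractive only on a subset of $\Theta$ of relative volume at most $2^{1-N}$.
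\end{enumerate}
If $p\le1/2$ and $\eps\le1/2$, the hypothesis holds with $\kappa=1/4$ for the set of vectors in $[p/4,5p/4]^N$ with slack $\eps$, and hence for $\Theta_\rho$.
\end{theorem}

\begin{rem}
For fixed $\kappa$, the threshold in (b) is $(1-o(1))(N-1)$ as $\eps\to0$. By averaging, (b) also applies to a random cycle of at most this length that is drawn independently of the plants, which is how cycles are chosen in \cite[Experiment 2]{KQ}. Near full load, such a choice saves almost nothing over the bound $n(\theta)\le N$.
\end{rem}

%================================================================
\section{Design of short $T$-contractive cycles}
\label{s:design}

We give two constructions. The first is asymptotically optimal in the setting of Theorem \ref{t:law} when $p\to0$, and the second when $p$ stays away from $0$. Both use McNaughton's wrap-around rule \cite{McNaughton}, in the following form.

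\begin{lemma}\label{l:wrap}
Let $z\in[0,t]^N$ and $\sum_iz_i=Mt$. Then $z$ is the service of a plan with duration $t$ and length at most $N$. If $t$ is an integer and at most $R$ entries of $z$ are not integers, the length can be taken to be at most $t+R$.
\end{lemma}

\subsection{Expansion into digits}
When the entries of $z$ are much smaller than $t$, sorting improves on Lemma \ref{l:wrap}.

\begin{lemma}\label{l:sort}
Let $t$ be a positive integer, and let $z\in\{0,\dots,t\}^N$ with $\sum_iz_i=Mt$. Then $z$ is the service of a plan with duration $t$ and length at most $b+\max_iz_i$.
\end{lemma}

Algorithm \ref{a:digits} expands the demands into $k$ digits in base $q$ and applies Lemma \ref{l:sort} to each vector of digits. A vector of digits need not fill the channel exactly. A reserve $F$ of plants with large demands takes up the vacancies, so that no capacity is lost.

\begin{algorithm}[htbp]
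\caption{Construction of a short plan}\label{a:digits}
\raggedright
\textbf{Input:} $M\le N/2$; demands $\theta\in[0,1/2)^N$ with slack $\eps>0$; integers $k\ge1$, $q\ge2$.

\textbf{Output:} a plan with duration $1$ and service $>\theta$.

\smallskip
\emph{Step I: Round the demands.}
\begin{enumerate}[nosep]
\item Let $Q$ be the least even integer with $Q\ge b\max\{1/\eps,\,40q^{k-1}\}$.
\item Set $z_i=\lfloor Q\theta_i\rfloor+1$. While $\sum_iz_i<MQ$, add $1$ to a smallest entry of $z$.
\item Let $F$ index the $\lceil3M/2\rceil$ largest entries of $z$. Set $z^0=z$ and $Q_0=Q$.
\end{enumerate}
\emph{Step II: Extract the digits. For $j=1,\dots,k-1$:}
\begin{enumerate}[nosep,start=4]
\item Let $r_i\in\{0,\dots,q-1\}$ be the residue of $z^{j-1}_i$ modulo $q$.
\item Let $t_j$ be the least integer with $t_j\equiv Q_{j-1}\pmod q$ and $t_j\ge\max\{5q,\,\sum_ir_i/M\}$.
\item Choose $f\in\{0,\dots,4\}^N$, zero outside $F$, such that $y^j=r+qf$ has sum $Mt_j$.
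\item Set $z^j=(z^{j-1}-y^j)/q$ and $Q_j=(Q_{j-1}-t_j)/q$.
\end{enumerate}
\emph{Step III: Assemble the plan.}
\begin{enumerate}[nosep,start=8]
\item Set $y^k=z^{k-1}$ and $t_k=Q_{k-1}$.
\item For $j=1,\dots,k$, apply Lemma \ref{l:sort} to $(y^j,t_j)$ and multiply the weights by $q^{j-1}/Q$. Output the union of these $k$ plans.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{t:digits}
Let $M\le N/2$, $\eps>0$ and $\rho\ge1$. Suppose that $\theta_i<1/2$ and $\theta_i\le\rho p$ for all $i$. For all integers $k\ge1$ and $q\ge2$, Algorithm \ref{a:digits} returns a plan with duration $1$, service $>\theta$, and length at most
\begin{equation}\label{e:digits}
k\,\frac NM+5(k-1)q+\rho\max\Bigl\{40,\ \frac1{\eps q^{k-1}}\Bigr\}+2.
\end{equation}
\end{theorem}

\subsection{Random weights}
For fixed $p$, digits do not make use of all the $e^{nH(p)}$ membership patterns. Subset sums of random weights do.

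\begin{theorem}\label{t:entropy}
For every $\delta\in(0,1/2)$ there are $C,\eps_0>0$ with the following property. For all $0<M<N$ and all $\theta\in[\delta,1-\delta]^N$ with slack $\eps\in(0,\eps_0]$,
\[
n(\theta)\le\frac{\ln(1/\eps)}{H(M/N)}+C\sqrt{\ln(1/\eps)\,\ln\ln(1/\eps)}.
\]
\end{theorem}

\begin{rem}
It is well known that random subset sums approximate a given target exponentially well \cite{Lueker}, and that modular subset sums are pairwise independent \cite{IN}. The difficulty here is that the plants cannot choose their subsets separately: every weight must be chosen by exactly $M$ plants. We show that the acceptable patterns of each plant have $p\one$ in their convex hull. The Shapley--Folkman argument \cite{Starr} then balances the access sets up to an error that does not depend on $N$, and a few plants set aside for the purpose remove this error.
\end{rem}

%================================================================
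\section{Numerical examples}
\label{s:examples}

The figures below are evaluations of our bounds and involve no simulation.

\begin{example}
Take $N=1000$ and $M=10$, the largest size in \cite[Experiment 2]{KQ}, and suppose that all demands are at most $0.02$. If $\eps>0.02$, then Proposition \ref{p:basic} gives $n(\theta)=100$. If $\eps=10^{-3}$, then Theorem \ref{t:digits} with $\rho=2$, $k=2$ and $q=20$ gives $n(\theta)\le402$. Both statements remain true for $N=10^6$ and $M=10^4$.
\end{example}

\begin{example}
Take $N=10^6$, $M=10^5$, $\eps=10^{-6}$, and demands in $[0.025,0.125]$. Theorem \ref{t:digits} with $\rho=5/4$, $k=8$ and $q=4$ gives $n(\theta)\le298$ for all such systems. By Theorem \ref{t:converse}, all but a fraction $2^{1-N}$ of them have $n(\theta)\ge30$. A cycle fixed in advance, of length up to $595{,}000$, is $T$-contractive for at most a fraction $2^{1-N}$ of them.
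\end{example}

%================================================================
\section{Concluding remarks}
\label{s:concl}

We have found the order of the worst-case length of a shortest $T$-contractive cycle for $M\le N/3$ and demands below $1/2$, and the leading constant for most comparable demands in the range of Theorem \ref{t:law}. The constant remains open when $s$ tends to a positive integer, and when $s$ is of order $M$. In the second case \eqref{e:converse} is asymptotic to $(1/N+H(p)/\ell)^{-1}$, and we do not know whether this value is attained. We have also not optimized the period $\sum_jT_j$ or the transients, which depend on the scalars $\mu_{i_si_u}$ and $\mu_{i_ui_s}$. A plant may enter the channel several times in one turn of a short cycle, so the trade-off between length and period deserves study.

%================================================================
\section{Proofs of results}
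\label{s:proofs}

\subsection{Plans and cycles}

\begin{proof}[Proof of Lemma \ref{l:wrap}]
The case $t=0$ is trivial. Cut $[0,Mt)$ into consecutive half-open intervals $J_i$ of lengths $z_i$, with the integer lengths first. For $u\in[0,t)$, let $S(u)$ be the set of $i$ such that $J_i$ contains one of the points $u,u+t,\dots,u+(M-1)t$. No $J_i$ contains two of these points. Hence $\abs{S(u)}=M$, and $i\in S(u)$ on a set of measure $z_i$.

The set $S(u)$ can change only at the residues modulo $t$ of the left endpoints of the $J_i$. There are at most $N$ such residues, including $0$, so they cut $[0,t)$ into at most $N$ pieces. Take the lengths of the pieces as weights. If $t$ is an integer, at most $t$ of the residues are integers and at most $R$ are not.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:basic}]
With $T=\sum_jT_j$ we can write
\[
\Xi_i(W)=\ln\frac{\lambda_{i_u}}{\lambda_{i_s}}\cdot\Bigl(\theta_iT-\sum_{j:\,i\in S_j}T_j\Bigr)+e_i(W)\ln(\mu_{i_si_u}\mu_{i_ui_s}).
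\]
The last term is nonnegative and does not depend on the $T$-factors. So if $W$ is $T$-contractive, its access sets with the weights $T_j/T$ form a plan with service $>\theta$.

Conversely, take a plan with duration $1$ and service $>\theta$, and merge equal sets. Every plant belongs to some set, so at least $\lceil b\rceil\ge2$ sets remain. Perturb the weights to positive rationals with sum $1$, keeping the inequalities strict. Multiplying them by a large common denominator gives $T$-factors that satisfy \eqref{e:Xi}.

The service of a plan of duration $1$ has sum $M$, so $\eps>0$ is necessary. If $\eps>0$, there is $\gamma\in(0,1)$ such that $z=\theta+\gamma(\one-\theta)$ has sum $M$. Then $z>\theta$, and Lemma \ref{l:wrap} gives $n(\theta)\le N$.

Finally, let $\max_i\theta_i<\eps$. Order the plants by decreasing demand, and split them into $\lceil b\rceil$ consecutive groups of size $M$, the last possibly smaller. Give each group its largest demand as weight. This weight is at most the average demand of the preceding group, if there is one. The weights therefore sum to at most $\max_i\theta_i+1-\eps<1$. Share the remaining time equally among the groups, and complete the last group to an access set.
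\end{proof}

\subsection{The construction by digits}

\begin{proof}[Proof of Lemma \ref{l:sort}]
Assume that $h=z_1\ge\dots\ge z_N$. For $g=1,\dots,\lfloor b\rfloor$, let $S_g=\{(g-1)M+1,\dots,gM\}$. The first $M$ entries are at most $h$, and the entries after position $gM$ are at most $z_{gM}$. Hence $Mt\le M(h+\sum_gz_{gM})$. We can therefore choose integers $0\le w_g\le z_{gM}$ with sum $t-h$. The vector $z-\sum_gw_g\one_{S_g}$ lies in $\{0,\dots,h\}^N$ and has sum $Mh$. By Lemma \ref{l:wrap} it is the service of a plan with duration $h$ and length at most $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:digits}]
Replacing $\rho$ by $\min\{\rho,b/2\}$, we may assume that $\rho p\le1/2$.

\emph{Step I.} Initially $\sum_iz_i\le(1-\eps)MQ+N\le MQ$, because $Q\ge b/\eps$. An entry is increased only when it is below $pQ$, so it never rises above $\lceil pQ\rceil$. Since $Q$ is even, $\theta_i<1/2$ and $p\le1/2$, the final vector satisfies
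\begin{equation}\label{e:z}
\sum_iz_i=MQ,\qquad Q\theta_i<z_i\le\min\{Q/2,\ \rho pQ+1\}.
\end{equation}
The $\abs F-1<3M/2$ largest entries sum to at most $3MQ/4$. The other entries sum to at least $MQ/4$, and the largest of them is the smallest entry in $F$. Hence
\begin{equation}\label{e:reserve}
z_i\ge pQ/4\ge10q^{k-1}\qquad\text{for }i\in F.
\end{equation}

\emph{Step II.} Suppose that $z^{j-1}$ is an integer vector with sum $MQ_{j-1}$, where $Q_{j-1}$ is an integer. Then $Mt_j-\sum_ir_i$ is a nonnegative multiple of $q$. By the minimality of $t_j$ it is less than $6Mq\le4\abs Fq$. So the vector $f$ exists, $Q_j$ is an integer, and $z^j$ is an integer vector with sum $MQ_j$. For $j<k$ we have
\begin{equation}\label{e:y}
0\le y^j_i<5q\le t_j,\qquad t_j=\frac1M\sum_iy_i^j\le5bq.
\end{equation}

\emph{Step III.} By construction, $z=\sum_{j=1}^kq^{j-1}y^j$ and $Q=\sum_{j=1}^kq^{j-1}t_j$. We check that $0\le y^k_i\le t_k$. For $i\notin F$ we have $z_i^j=\lfloor z_i^{j-1}/q\rfloor\ge0$ for every $j$. For $i\in F$, \eqref{e:reserve} and \eqref{e:y} give $\sum_{j<k}q^{j-1}y^j_i\le10q^{k-1}\le z_i$. So $y^k\ge0$. Next, $\sum_{j<k}q^{j-1}t_j\le10bq^{k-1}\le Q/4$, and therefore
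\[
q^{k-1}t_k\ge3Q/4\ge z_i\ge q^{k-1}y^k_i.
\]

Thus Lemma \ref{l:sort} applies to all $k$ vectors. The output has duration $1$ and service $z/Q>\theta$. Its length is at most $kb+5(k-1)q+\max_iy_i^k$. By \eqref{e:z} and the choice of $Q$,
\[
\max_iy_i^k\le\frac{\rho pQ+1}{q^{k-1}}\le\rho\max\Bigl\{\frac1{\eps q^{k-1}},\,40\Bigr\}+2\rho p+1,
\]
which gives \eqref{e:digits}.
\end{proof}

\subsection{The construction by random weights}
We need two more lemmas. The first deals with the integer parts of the scaled demands, and the second with their fractional parts.

\begin{lemma}\label{l:two}
Let $t$ be a positive integer and $0<\alpha\le1/2$. Let $z\in[\alpha t,(1-\alpha)t]^N$ have sum $Mt$ and at most $R$ non-integer entries. Then $z$ is the service of a plan with duration $t$ and length at most $R+4\sqrt t/\alpha$.
\end{lemma}

\begin{proof}
Put $q=\lceil\sqrt t\,\rceil$. Let $t''$ be the least integer with $t''\ge q/\alpha$ and $t''\equiv t\pmod q$. Then $t''\le q/\alpha+q\le3\sqrt t/\alpha$. If $t\le t''$, apply Lemma \ref{l:wrap}.

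Otherwise $t=qt'+t''$ for a positive integer $t'\le\sqrt t$. Round each entry of $zt'/t$ up or down so that the sum $Mt'$ is preserved, and call the result $z'\in\{0,\dots,t'\}^N$. The vector $z''=z-qz'$ has sum $Mt''$ and at most $R$ non-integer entries. Its entries differ from those of $zt''/t$ by at most $q\le\alpha t''$, so they lie in $[0,t'']$. Apply Lemma \ref{l:wrap} to $z'$ and to $z''$, and multiply the weights of the first plan by $q$. The total length is at most $t'+t''+R$.
\end{proof}

\begin{lemma}\label{l:hull}
For every $\delta\in(0,1/2)$ there are $C_1$ and $m_0$ with the following property. Let $m\ge m_0$, $p\in[\delta,1-\delta/2]$ and $c\in\{0,1\}$. Let $J\subseteq\R/\Z$ be an arc of length $\tau\in(0,1]$, and let $w$ be uniformly distributed on $[0,1)^m$. Then
\[
\PP\Bigl(p\one\notin\conv\bigl\{a\in\{0,1\}^m:\ \langle a-c\one,w\rangle\bmod1\in J\bigr\}\Bigr)\le\frac{C_1m^6e^{-mH(p)}}{\tau}.
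\]
\end{lemma}

\begin{proof}
Put $k_1=\lfloor pm\rfloor-1$ and $k_2=k_1+3$. For large $m$, both lie in $[\delta m/4,(1-\delta/4)m]$, and in particular in $[1,m-1]$. Let $k$ equal $k_2$ with probability $(pm-k_1)/3\in[1/3,2/3]$, and $k_1$ otherwise. Given $k$, choose a vector in $\{0,1\}^m$ with $k$ ones uniformly at random, and call the resulting law $\nu$.

The mean of $\nu$ is $p\one$. Its covariance matrix $\Gamma$ is invariant under permutations of the coordinates. It has the eigenvalue $\operatorname{Var}(k)/m\ge2/m$ on $\one$, and the eigenvalue $\EE[k(m-k)]/(m(m-1))\ge1/m$ on $\one^\perp$. So $u^\top\Gamma u\ge1/m$ for every unit vector $u$. We have $\binom mk\ge e^{mH(k/m)}/(m+1)$ and $\abs{k/m-p}\le2/m$, and $H$ is Lipschitz on $[\delta/4,1-\delta/4]$. Hence
\[
\nu_{\max}:=\max_a\nu(a)\le C_2\,m\,e^{-mH(p)}
\]
for a constant $C_2$ that depends only on $\delta$.

For $a$ in the support of $\nu$, let $X_a$ be the indicator of the event $\langle a-c\one,w\rangle\bmod1\in J$. If $a\ne a'$, then up to a common sign $a-c\one$ and $a'-c\one$ are distinct nonzero $0$--$1$ vectors. They are linearly independent, so their inner products with $w$ are independent and uniform modulo $1$. Thus the $X_a$ are pairwise independent with mean $\tau$. Write $\bar a=a-p\one$, so that $\norm{\bar a}^2\le m$, and put
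\[
Z_1=\frac1\tau\sum_a\nu(a)X_a\,\bar a,\qquad Z_2=\frac1\tau\sum_a\nu(a)X_a\,\bar a\bar a^\top .
\]
Their means are $0$ and $\Gamma$. With the Frobenius norm on matrices, pairwise independence gives
\[
\EE\bigl[\norm{Z_1}^2+\norm{Z_2-\Gamma}^2\bigr]\le\frac1\tau\sum_a\nu(a)^2(m+m^2)\le\frac{2m^2\nu_{\max}}\tau .
\]
Let $\zeta=m^{-3/2}/3$. By Markov's inequality, both norms are at most $\zeta$ outside an event of probability at most $18m^5\nu_{\max}/\tau$.

Suppose that both norms are at most $\zeta$ and that $p\one$ is not in the convex hull. Then there is a unit vector $u$ with $\langle u,\bar a\rangle\ge0$ whenever $X_a=1$. For these $a$ we have $\langle u,\bar a\rangle^2\le\sqrt m\,\langle u,\bar a\rangle$. Hence
\[
\frac2{3m}\le\frac1m-\zeta\le u^\top Z_2u\le\sqrt m\,\langle u,Z_1\rangle\le\sqrt m\,\zeta=\frac1{3m},
\]
which is impossible. The lemma follows with $C_1=18C_2$.
\end{proof}

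\begin{proof}[Proof of Theorem \ref{t:entropy}]
All implied constants depend only on $\delta$. Take $\eps_0\le\delta/2$. The average demand $(1-\eps)p$ lies in $[\delta,1-\delta]$, so $p\in[\delta,1-\delta/2]$. Put
\[
m=\Bigl\lceil\frac{\ell+7\ln\ell}{H(p)}\Bigr\rceil,\quad
Q=\Bigl\lceil\frac{8(m+1)}\delta\Bigr\rceil,\quad
D=\sqrt{m\ln(2m)},\quad
R=\Bigl\lceil\frac{2D}\delta\Bigr\rceil .
\]
Then $\ell\le m=O(\ell)$. If $\eps_0$ is small enough, then $m\ge m_0$ and $C_1m^6e^{-mH(p)}\le\eps$. Since $n(\theta)\le N$ and $R=O(\sqrt{\ell\ln\ell})$, we may assume that $N>R$. We construct a plan with duration $Q$ and service $>Q\theta$. It begins with access sets $S_0,\dots,S_m$ that have weights $w_0,\dots,w_m$.

\emph{Step 1: the weights.} Fix any access set $S_0$, and let $c_i=1$ if $i\in S_0$ and $c_i=0$ otherwise. For $w=(w_1,\dots,w_m)\in[0,1)^m$, put
\[
\omega=\Bigl\lceil\sum_{j=1}^mw_j\Bigr\rceil\le m,\qquad w_0=\omega-\sum_{j=1}^mw_j .
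\]
A \emph{pattern} $a\in\{0,1\}^m$ records to which of $S_1,\dots,S_m$ a plant belongs. With pattern $a$, plant $i$ receives from $S_0,\dots,S_m$ the service
\[
y_i(a)=c_iw_0+\langle a,w\rangle\in[0,m],\qquad y_i(a)\equiv\langle a-c_i\one,w\rangle\pmod 1 .
\]
Define $\sigma_i(a)\in(0,1]$ by $\sigma_i(a)\equiv y_i(a)-Q\theta_i\pmod1$. Let $\tau_i\in(0,1]$ be the least $\tau$ such that $p\one\in\conv\{a:\sigma_i(a)\le\tau\}$. It exists because every pattern qualifies when $\tau=1$.

Let $w$ be uniformly random. Lemma \ref{l:hull}, applied to the arc $(Q\theta_i,Q\theta_i+\tau]$, gives $\PP(\tau_i>\tau)\le\eps/\tau$. Therefore
\[
\EE\tau_i\le\int_0^1\min\{1,\eps/\tau\}\,d\tau=\eps(1+\ell)\le\eps pQ .
\]
We fix a vector $w$ for which
\begin{equation}\label{e:waste}
\sum_{i=1}^N\tau_i\le\eps MQ .
\end{equation}

\emph{Step 2: the access sets.} Consider the families $(\pi_i)_{i\le N-R}$ in which $\pi_i$ is a probability distribution on $\{a:\sigma_i(a)\le\tau_i\}$ and
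\[
\sum_{i\le N-R}\ \sum_a\pi_i(a)\,a=(N-R)\,p\one .
\]
They form a polytope, which is nonempty by the definition of $\tau_i$. It is given by nonnegativity constraints and $N-R+m$ equations, so a vertex of it has at most $N-R+m$ positive coordinates. At a vertex, therefore, all but at most $m$ of the $\pi_i$ are point masses.

Fix a vertex and draw patterns $a^i$ from $\pi_i$ independently. Each coordinate of $\sum_{i\le N-R}a^i$ has mean $(N-R)p$ and contains at most $m$ non-constant terms. By Hoeffding's inequality \cite{Hoeffding}, it deviates from its mean by more than $D$ with probability at most $2e^{-2D^2/m}=1/(2m^2)$. So we can fix patterns for which all $m$ deviations are at most $D$.

For each $j\ge1$, the number $M-\sum_{i\le N-R}a^i_j$ of vacancies in $S_j$ is now an integer in $[Rp-D,Rp+D]$. This interval lies in $[0,R]$, since $R\min\{p,1-p\}\ge R\delta/2\ge D$. Fill the vacancies arbitrarily from the last $R$ plants. This defines $a^i$ for $i>N-R$, and every $S_j$ has exactly $M$ elements. In particular, $\sum_{i=1}^Ny_i(a^i)=M\omega$.

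\emph{Step 3: the remaining service.} Put $t=Q-\omega$, a positive integer, and
\[
z_i=\begin{cases}
Q\theta_i+\sigma_i(a^i)-y_i(a^i),& i\le N-R,\\
Q\theta_i+\tau_i-y_i(a^i),& i>N-R.
\end{cases}
\]
The first $N-R$ entries are integers, and $y_i(a^i)+z_i>Q\theta_i$ for all $i$. By \eqref{e:waste},
\[
\sum_iz_i\le(1-\eps)MQ+\eps MQ-M\omega=Mt .
\]
Let $h=\lfloor(1-\delta/4)t\rfloor$. From $m+1\le\delta Q/8$ we get $h\ge(1-3\delta/8)Q$, and hence
\[
\delta t/4\le\delta Q-m\le z_i\le(1-\delta)Q+1\le h,\qquad Nh\ge NpQ\ge Mt .
\]
Raise the entries of $z$ to $h$ one after another, stopping as soon as their sum equals $Mt$. At most $R+1$ entries of the resulting vector are not integers. By Lemma \ref{l:two} with $\alpha=\delta/4$, it is the service of a plan with duration $t$ and length at most $R+1+16\sqrt Q/\delta$.

Adjoin $S_0,\dots,S_m$ to this plan and divide all weights by $Q$. The result has duration $1$ and service $>\theta$, so
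\[
n(\theta)\le m+R+2+\frac{16\sqrt Q}\delta=\frac\ell{H(p)}+O\bigl(\sqrt{\ell\ln\ell}\,\bigr).\qedhere
\]
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{l:volume}
Let $0<\eps\le1$ and $n\ge1$. Fix a set $I$ of $r\le N-1$ plants and subsets $I_1,\dots,I_n$ of $I$. Consider the demand vectors $\theta$ with slack $\eps$ for which some plan of length $n$ and duration $1$, with $S_j\cap I=I_j$ for all $j$, has service $\ge\theta$. Their volume is at most $(9/\eps)^n\,\eps^r\,(9p)^{N-1}$.
\end{lemma}

\begin{proof}
Round the weights of such a plan up to multiples of $\eps/n$. The multipliers are nonnegative integers with sum at most $n/\eps+n$. The number of possible rounded weight vectors is therefore at most
\[
\binom{\lfloor n/\eps\rfloor+2n}{n}\le\bigl(e(1/\eps+2)\bigr)^n\le(9/\eps)^n .
\]
The service $v$ of the rounded plan satisfies $v\ge\theta$ and
\[
\sum_i(v_i-\theta_i)\le(1+\eps)M-(1-\eps)M=2\eps M.
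\]
The entries $v_i$, $i\in I$, are determined by the rounded weights and the sets $I_j$. Once the rounded weights are fixed, $(\theta_i)_{i\in I}$ thus lies in a fixed simplex of volume $(2\eps M)^r/r!$.

Delete a coordinate outside $I$. The other $N-1-r$ coordinates outside $I$ are nonnegative with sum at most $M$. So each rounded weight vector accounts for a volume of at most
\[
\frac{(2\eps M)^r}{r!}\cdot\frac{M^{N-1-r}}{(N-1-r)!}
=\eps^rp^{N-1}\cdot2^r\binom{N-1}r\cdot\frac{N^{N-1}}{(N-1)!}
\le\eps^r(3ep)^{N-1}.
\]
Here we used $2^r\binom{N-1}r\le3^{N-1}$ and $N^{N-1}/(N-1)!=\prod_{j<N}(1+1/j)^j\le e^{N-1}$. Finally, $3e<9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:converse}]
Apply Lemma \ref{l:volume} with $r=N-1$. A given list of $n$ access sets carries a plan with duration $1$ and service $\ge\theta$ only on a subset of $\Theta$ of relative volume at most
\[
(9/\eps)^n(9\eps/\kappa)^{N-1}=2^{1-N}\exp\bigl(n\ln(9/\eps)-\Lambda\bigr).
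\]
A $T$-contractive cycle carries such a plan, by the proof of Proposition \ref{p:basic}. This proves (b).

For (a), let $n$ be the integer part of the right-hand side of \eqref{e:converse}. If $n<1$ there is nothing to prove. Shorter plans can be padded to length $n$ with zero weights, and there are $\binom NM^n\le e^{nNH(p)}$ lists of $n$ access sets. Summing the displayed bound over all lists gives (a).

For the last assertion, put $\theta_i=(1-\eps)p+g_i-g_{i-1}$, where $g_0=g_N=0$ and $\abs{g_i}\le p/8$ for $0<i<N$. These vectors have slack $\eps$ and entries in $[p/4,5p/4]$. The map $(g_i)_{0<i<N}\mapsto(\theta_i)_{i<N}$ has Jacobian $1$, so their volume is $(p/4)^{N-1}$. They belong to $\Theta_\rho$ because $\rho\ge4$ and $5p/4\le3/4$.
\end{proof}

\subsection{The main theorems}

\begin{proof}[Proof of Theorem \ref{t:law}]
It suffices to show that every subsequence has a further subsequence on which the assertions hold. So assume that $p\to p_0\in[0,1/2]$ and $s\to s_0\in[0,\infty]$, where $s_0$ is not a positive integer. Note that $sb=\ell/H(p)$ and that $M\to\infty$. If $p_0>0$, then $s_0=\infty$. If $p_0=0$, then $H(p)\sim p\ln b$ and $s\sim\ell/\ln b$.

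(a) If $p_0>0$, apply Theorem \ref{t:entropy} with $\delta=p_0/(2\rho)$. Now let $p_0=0$, so that eventually $\theta_i\le\rho p<1/2$. Put $k=\lceil s\rceil$ if $s_0<\infty$, and $k=\lceil(1+\eta/2)s\rceil$ if $s_0=\infty$. In both cases $s/k$ tends to a limit smaller than $1$. Hence
\[
q:=\lceil\eps^{-1/k}\rceil=\bigl\lceil b^{\,s/k+o(1)}\bigr\rceil=o(b).
\]
Also $q\ge2$ and $1/(\eps q^{k-1})\le q$. Theorem \ref{t:digits} gives
\[
n(\theta)\le k(b+5q)+\rho\max\{40,q\}+2=(1+o(1))kb,
\]
which is eventually at most $(1+\eta)\lceil s\rceil b$.

(b) Suppose first that $s_0=\infty$. We have $\ell\to\infty$ and $\ell/(NH(p))=s/M\to0$. So with $\kappa=1/4$ the right-hand side of \eqref{e:converse} is $(1-o(1))\lceil s\rceil b$, and Theorem \ref{t:converse} gives the claim.

Now let $s_0<\infty$. Then $b\to\infty$, and $k=\lceil s\rceil$ is eventually constant. All demands are positive, so $n_0(\theta)\ge b$; this settles the case $k=1$. Let $k\ge2$, so that $s_0>k-1$, and put $n=\lfloor(1-\eta)kb\rfloor$.

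A list of $n$ access sets has at most $(1-\eta)kN$ memberships in total. So at most $(1-\eta)N$ plants belong to $k$ or more of the sets. Hence there is a set $I$ of $r=\lceil\eta N\rceil$ plants, each of which belongs to at most $k-1$ of the sets. Eventually $r\le N-1$. There are at most $2^N(n+1)^{(k-1)r}$ choices for $I$ and the intersections $S_j\cap I$. The volume of $\Theta_\rho$ is at least $(p/4)^{N-1}$. By Lemma \ref{l:volume}, the vectors with $n_0(\theta)\le n$ have relative volume at most
\[
2^N(n+1)^{(k-1)r}\,(9/\eps)^n\,\eps^r\,36^{N-1}.
\]
We have $\ell/\ln b\to s_0$, $\ln(n+1)/\ln b\to1$ and $n/N\le k/M\to0$. So the logarithm of this bound, divided by $N\ln b$, tends to $\eta(k-1-s_0)<0$, and the bound tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:order}]
Put $L=\ell/H(p)$. Since $b\ge3$, we have $p\le p\ln b\le H(p)\le p(1+\ln b)\le2p\ln b$.

For the upper bound, apply Theorem \ref{t:digits} with $\rho=b/2$, $q=\lceil b\rceil\le4b/3$ and $k=1+\lceil\ell/\ln b\rceil$. Then $\eps q^{k-1}\ge1$, and
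\[
n(\theta)\le b+(k-1)(b+5q)+20b+2\le22b+8b\Bigl(1+\frac\ell{\ln b}\Bigr)\le30b+16L .
\]
Together with $n(\theta)\le N$, this gives $n^*\le30\Phi$.

For the lower bound, note that $[p/4,5p/4]\subset[0,1/2)$, and that $n^*\ge b$ by Proposition \ref{p:basic}. If $\ell<9$, then $L<9b$ and $n^*\ge\Phi/10$. If $\ell\ge9$, then $\ln(1/(72\eps))\ge\ell/2$ and $\ln(9/\eps)\le2\ell$. Theorem \ref{t:converse} with $\kappa=1/4$ then gives
\[
n^*>\frac{N\ell/4}{NH(p)+2\ell}\ge\frac{\min\{L,N\}}{12}.
\]
Hence $13n^*\ge b+\min\{L,N\}\ge\Phi$.
\end{proof}

\end{document}
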